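# LOCAL MINIMIZERS OF RANDOMLY PERTURBED MPECs IN QUASI-POLYNOMIAL TIME UNDER UNIFORM LINEAR INDEPENDENCE

Claude

*Autonomous unpublished manuscript*

**Abstract**

A projection algorithm driven by a random walk is proposed for mathematical programs with equilibrium constraints (MPECs) whose objective contains a small random linear term. We assume Lipschitz Hessians, a known feasible point, a bounded level set and uniform linear independence of the nearly active gradients. No strict complementarity or second order condition is assumed. With probability at least $1-\eta$, the algorithm converges quadratically to a strict local minimizer of the perturbed problem. The number of iterations before the quadratic phase is quasi-polynomial in the problem size, the bounds on the data, the inverse noise level and $1/\eta$. It is polynomial if all constraints are equations. For polynomially bounded data, the same walk finds exact local optima in polynomially many steps, both for perturbed discrete local search and for a class of perturbed MPECs with diagonal lower level and no independence assumption.

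2020 Mathematics Subject Classification: 90C30, 90C33, 90C60, 65K05.

Keywords and phrases: equilibrium constraints, projection algorithm, smoothed analysis, global convergence, quadratic convergence.

## 1. Introduction

The subject of this paper is the MPEC

$$\min f(x,y)\quad\text{s.t.}\quad 0\le F(x,y)\perp y\ge0,\tag{1.1}$$

where $z=(x,y)\in R^n$, $y\in R^m$, and $f$, $F$ are smooth. Further equations and inequalities are allowed.

Zhu, Fang and Zhang [15] treat (1.1) by a perturbation that changes at every iteration, combined with a projection direction, an exact penalty and a second order correction. They aim at one algorithm that converges globally and finishes superlinearly. Their fast phase rests on nondegeneracy and second order sufficiency at the unknown limit, and there is no estimate of when it begins. Later methods converge globally to B-stationary points [2, 10], or quadratically near suitable degenerate solutions [7, 8]. The regularity needed for fast convergence is also known to be generic [9, 12]. These results do not give a subexponential bound on the work needed to reach the fast phase.

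No such bound is expected in the worst case. Already for a quadratic function on a box, an $\varepsilon$-KKT point can be found in time polynomial in $1/\varepsilon$ [14], but the problem is CLS-complete for exponentially small $\varepsilon$ [6]. We therefore use the smoothed model of Spielman and Teng [13]: an arbitrary instance is slightly perturbed at random, and the perturbed instance must be solved. The difficulty is that the point selected by an algorithm depends on the perturbation. A union bound over all active sets gives only exponentially small margins.

Under assumptions H 2.1–H 2.3 below, we show that a strict local minimizer of the perturbed problem is computed to distance $\varepsilon$, with probability at least $1-\eta$, in

$$\Lambda^{O(1+\log(p+1)/\log\log\Lambda)}+\lceil\log_2\log_2(1/\varepsilon)\rceil\tag{1.2}$$

iterations. Here $p$ is the number of sign constraints, so $p=2m$ in (1.1), and $\Lambda$ bounds the size, the constants in the assumptions, the inverse noise level and $1/\eta$. We know of no earlier bound of this kind, even for unconstrained nonconvex minimization, where (1.2) is polynomial in $\Lambda$. Section 5 gives polynomial bounds for discrete local search and for a class of MPECs without linear independence.

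The algorithm moves the linear term along a random walk that arrives at the given data at a random time. A martingale argument shows that the iterates move little on every time scale. Consequently, only indices that are nearly degenerate on one scale can change their status, and too few choices remain to keep many of them nearly degenerate on the next scale.

Two ideas have close precedents. Devroye, Lugosi and Neu [4] showed in online prediction that a leader perturbed by a random walk rarely changes. Balancing a count of configurations against the rank of a linear system is standard in the smoothed analysis of local Max-Cut [1, 3, 5]. Our descent procedure uses classical ingredients, as in [15], and our last phase is an active set Newton method, as in [8].

## 2. Preliminaries, Reformulation and Algorithm

We work with the more general problem

$$\begin{aligned}\min\ &f(z)+c^Tz\\ \text{s.t.}\ &h_j(z)=0\ (j\in E),\quad h_j(z)\ge0\ (j\in T),\\ &h_j(z)h_{\hat j}(z)=0\ \text{ for each pair }\{j,\hat j\}.\end{aligned}\tag{2.1}$$

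The pairs are disjoint two-element subsets of $T$, and $p=|T|$. For an unpaired $j\in T$ we write $\hat j=j$ and impose no product constraint. In (1.1) the pairs are $(y_i,F_i)$. The vector $c$ is the random perturbation. The algorithm sees only the sum $f(z)+c^Tz$.

Write the constraints as $h(z)\in\Gamma$. A nearest point $\Pi(u)\in\Gamma$ to $u$ is obtained by setting to zero the components in $E$ and the smaller component of each pair, and taking positive parts of the others. Thus each component of $\Pi(u)$ is either zero, or positive and equal to that of $u$. The columns of $\nabla h_A$ are the gradients $\nabla h_j$, $j\in A$. For a constant $K\ge1$, put

$$\nu(z)=\operatorname{dist}(h(z),\Gamma),\qquad I(z)=\{j:|h_j(z)|\le1/K\},$$

$$X_0=\{z:\nu(z)\le1/K,\ f(z)\le f(0)+\|z\|\}.$$

Sections 2–4 use the following assumptions, in which $\sigma,\eta\in(0,1]$.

**H 2.1.** On the ball $\|z\|\le K+1$, the functions $f$ and $h_j$, their gradients and their Hessians are bounded by $K$, and the Hessians are $K$-Lipschitz.

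**H 2.2.** The starting point $z^0=0$ is feasible. Every $z\in X_0$ satisfies $\|z\|\le K$ and $\|\nabla h_{I(z)}(z)\lambda\|\ge\|\lambda\|/K$ for all $\lambda$.

**H 2.3.** The vector $c$ has a density, and $\Pr(\|c\|>1/2)\le\eta/2$. For every $v$, the total variation distance between the laws of $c$ and $c+v$ is at most $\|v\|/\sigma$.

The independence condition in H 2.2 is a uniform version of MPEC-LICQ. H 2.3 holds for $c\sim N(0,\sigma^2I)$ if $8n\sigma^2\le\eta$. It also holds for the uniform law on $[-a,a]^n$ if $a\le1/(2\sqrt n)$, with $\sigma=2a/\sqrt n$.

Let $\Lambda$ be an integer not less than $n$, $|E|+p$, $K$, $1/\sigma$, $1/\eta$ and a large absolute constant. We write $a\lesssim b$, or $a=O_*(b)$, if $\|a\|\le\Lambda^Cb$ for an absolute constant $C$. Let $P=\Lambda^{C_0}$, where $C_0$ is a large absolute integer. Only finitely many exponents $C$ occur below, and none depends on $C_0$. Hence $C_0$ can be chosen so that $P$ dominates all factors hidden in this notation. Put

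$$\kappa=\lceil\log_2\Lambda\rceil,\qquad J=\min\{r\in\mathbb Z_{\ge0}:\kappa^r>p\},$$

$$N=P^{6(J+1)},\qquad\tau=\Lambda^{-4},\qquad\rho=\tau/\sqrt N,\qquad\omega=\rho^2.\tag{2.2}$$

In particular, $\rho\le P^{-3}$ and $\omega\le P^{-6}$. The penalty function and the Hessian of the Lagrangian are

$$\psi_c(z)=f(z)+c^Tz+3K^2\nu(z),\qquad W(z,\lambda)=\nabla^2f(z)-\sum_j\lambda_j\nabla^2h_j(z).$$

**Definition 2.1.** Let $z\in X_0$ and $A=\{j:|h_j(z)|\le\omega^2\}$, and let $\lambda$ vanish outside $A$. The triple $(z,A,\lambda)$ is *$\omega$-stationary for $c$* if:

(a) $A$ contains $E$ and meets every pair, and $h_j(z)>0$ for $j\notin A$;

(b) $\|\nabla f(z)+c-\nabla h(z)\lambda\|\le\omega$ and $\|\lambda\|\le2K^2$;

(c) $\lambda_j\ge-\omega$ whenever $j\in T$ and $j,\hat j\in A$;

(d) $w^TW(z,\lambda)w\ge-\omega\|w\|^2$ whenever $\nabla h_A(z)^Tw=0$.

The following procedure finds such a triple from a given $z$, for a given linear term $c$. Throughout, arithmetic is exact, and all ties and selections are resolved by fixed measurable rules.

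**Procedure D:**

**Step 1.** Put $I=I(z)$, $B=\nabla h_I(z)$, $Q=B(B^TB)^{-1}$ and $g=\nabla f(z)+c$. Let $\pi_I=Q^Tg$, and let $\pi$ vanish outside $I$. Compute

$$\bar h=\Pi(h(z)),\quad u=\Pi(\bar h-\pi/P),\quad v=-(g-B\pi_I)/P,\quad\chi=(\|u-\bar h\|^2+\|v\|^2)^{1/2}.$$

**Step 2.** If $\max\{\chi,\nu(z)\}>\omega^3$, put $d=v+Q(u_I-h_I(z))$, replace $z$ by $z+d$, and go to Step 1.

**Step 3.** Put $A=\{j:|h_j(z)|\le\omega^2\}$. Let $\lambda$ equal $\pi$ on $A$ and zero elsewhere. If (d) holds, return $(z,A,\lambda)$.

**Step 4.** Take a unit vector $w$ that violates (d), with $g^Tw\le0$. Put

$$d=\omega^3w,\qquad e=Q\big(h_I(z)+B^Td-h_I(z+d)\big).$$

Replace $z$ by $z+d+e$, and go to Step 1.

**Lemma 2.1.** *Suppose that $\|c\|\le1$, $\nu(z)\le1/P$ and $\psi_c(z)\le\psi_c(0)$. Then Procedure D preserves these conditions, never increases $\psi_c$, and returns an $\omega$-stationary triple after $O_*(\omega^{-8})$ passes.*

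**Proof.** The conditions imply $z\in X_0$, so $\|Q\|\le K$ and $\|\pi\|\le2K^2$.

Consider Step 2, and write $\nu=\nu(z)$. Since $\bar h\in\Gamma$, we have $\|u-\bar h+\pi/P\|\le\|\pi\|/P$. Hence $\chi\lesssim1/P$ and $\pi^T(u-\bar h)\le-\frac P2\|u-\bar h\|^2$. Also $g^Tv=-P\|v\|^2$. It follows that

$$g^Td\le-\tfrac P2\chi^2+2K^2\nu,\qquad\|d\|\lesssim\chi+\nu\lesssim1/P.$$

For $j\notin I$ we have $u_j=h_j(z)>1/K$ and $h_j(z+d)>0$. Moreover $h_I(z)+B^Td=u_I$. Therefore

$$\nu(z+d)\le\|h_I(z+d)-u_I\|\lesssim\|d\|^2,$$

and in particular $\nu(z+d)\le1/P$. Thus

$$\psi_c(z+d)-\psi_c(z)\le-\tfrac P2\chi^2-\nu+O_*(\chi^2+\nu^2)\le-\chi^2-\nu/2\le-\omega^8.$$

Now suppose that Step 3 is reached. Then $\nu,\chi\le\omega^3$, and (a) follows from the form of $\Pi$. For $j\in I\setminus A$ we have $u_j>0$, so $u_j=\bar h_j-\pi_j/P$ and $|\pi_j|\le P\chi$. Also $\|g-B\pi_I\|\le P\chi$. Hence

$$\|g-\nabla h(z)\lambda\|\le\omega^2,\tag{2.3}$$

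which gives (b). If $j\in T$ and $j,\hat j\in A$, then

$$-\pi_j/P\le\bar h_j-\pi_j/P\le\max\{u_j,u_{\hat j}\}\le2\omega^2,$$

which gives (c).

In Step 4, let $z^+=z+d+e$. Taylor's formula gives $e=O_*(\omega^6)$ and $h_A(z^+)=h_A(z)+O_*(\omega^9)$. The components outside $A$ stay positive. Hence $\nu(z^+)\le\nu(z)+O_*(\omega^9)\le1/P$. Expanding the Lagrangian with $\lambda$ fixed and using (2.3), we obtain

$$\psi_c(z^+)-\psi_c(z)\le-\omega^7/2+O_*(\omega^8)\le-\omega^8.$$

Finally, $\psi_c=O_*(1)$ on $X_0$, which bounds the number of passes. ∎

**Algorithm A:**

**Step 1.** Independently of $c$ and of each other, draw $k$ uniformly from $\{N+1,\dots,2N\}$ and standard Gaussian vectors $\xi_1,\xi_2,\dots\in R^n$. Put

$$c_i=c-\rho(\xi_{i+1}+\dots+\xi_k),\qquad0\le i\le k,$$

so that $c_k=c$.

**Step 2.** For $i=1,\dots,k$, choose among $z^0,\dots,z^{i-1}$ a point with the least value of $\psi_{c_i}$. Apply Procedure D to this point with linear term $c_i$, and call the resulting point $z^i$.

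**Step 3.** Starting from the last triple $(z^k,A,\lambda)$, apply Newton's method to

$$\Phi(z,\lambda_A)=\begin{pmatrix}\nabla f(z)+c-\nabla h_A(z)\lambda_A\\h_A(z)\end{pmatrix}=0.\tag{2.4}$$

Step 2 only adds the known vectors $c_i-c$ to the given objective. An *iteration* means one pass of Procedure D or one Newton step. It requires a bounded number of evaluations of the data and their first two derivatives, and polynomially much linear algebra. The comparisons in Step 2 take a further $O(nN^2)$ operations in total.

## 3. Global Convergence of the Algorithm

We compare the algorithm with a *reference walk*. In that walk, $c_0$ has the law of $c$ and is independent of $k$ and the $\xi_i$, and

$$c_i=c_0+\rho(\xi_1+\dots+\xi_i),\qquad0\le i\le3N.$$

The next two lemmas hold for arbitrary $\tau>0$ and $N\ge1$, with $\rho=\tau/\sqrt N$.

**Lemma 3.1.** *The laws of $(k,c_0,\dots,c_k)$ in Algorithm A and in the reference walk have total variation distance at most $\tau\sqrt{2n}/\sigma$.*

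**Proof.** Condition on $k$ and the $\xi_i$. The increments of the two walks agree, and the two laws of $c_0$ differ by the translation $S=\rho(\xi_1+\dots+\xi_k)$. Now use H 2.3 and $\mathbb E\|S\|\le\tau\sqrt{2n}$. ∎

The second lemma is the main estimate. It requires no smoothness, and no optimality beyond comparison with earlier iterates.

**Lemma 3.2.** *Fix $c_0$ in the reference walk, and suppose that $\tau\sqrt{3n}\le1$. Let $\psi_c(z)=\psi_0(z)+c^Tz$, where $\psi_0$ is any bounded measurable function on a set $Z\subset R^n$. Let $z^i\in Z$ depend only on $\xi_1,\dots,\xi_i$, and suppose that*

$$\psi_{c_i}(z^i)\le\psi_{c_i}(z^j)\qquad(0\le j\le i\le3N).\tag{3.1}$$

*If $\|z\|\le M$ and $\psi_{c_0}(z^0)-\psi_{c_0}(z)\le M$ on $Z$, then*

$$\mathbb E\|z^k-z^{k-l}\|\le\frac{8M}{\tau}\sqrt{\frac lN}\qquad(1\le l\le N).\tag{3.2}$$

**Proof.** Let $V_i=\mathbb E\psi_{c_i}(z^i)$. Later increments have mean zero and are independent of $z^j$, so $\mathbb E\psi_{c_i}(z^j)=V_j$ for $j\le i$. By (3.1), the sequence $V_i$ is nonincreasing. Moreover,

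$$V_0-V_{3N}\le M+M\,\mathbb E\|c_{3N}-c_0\|\le2M.$$

Fix $i\in\{N+1,\dots,2N\}$, and put $Y=\psi_{c_{i+l}}(z^i)$ and $Y'=\psi_{c_{i+l}}(z^{i-l})$. By (3.1),

$$2V_{i+l}\le2\,\mathbb E\min\{Y,Y'\}=V_i+V_{i-l}-\mathbb E|Y-Y'|.$$

Given $\xi_1,\dots,\xi_i$, the difference $Y-Y'$ is Gaussian with standard deviation $\rho\sqrt l\,\|z^i-z^{i-l}\|$. The mean absolute value of a Gaussian variable is at least $\sqrt{2/\pi}$ times its standard deviation. Hence

$$\sqrt{2/\pi}\,\rho\sqrt l\;\mathbb E\|z^i-z^{i-l}\|\le(V_i-V_{i+l})+(V_{i-l}-V_{i+l}).$$

When we sum over $i$, each decrement $V_j-V_{j+1}$ occurs at most $3l$ times. So the average of the right side is at most $6Ml/N$, and (3.2) follows. ∎

We return to the parameters (2.2). Run Step 2 of Algorithm A along the reference walk up to time $3N$, with $c_0$ fixed and $\|c_0\|\le1/2$. For the analysis only, omit Procedure D whenever $\|c_i\|>1$ and keep the best earlier point. By Lemma 2.1, all $z^i$ lie in $X_0$ and satisfy (3.1). Thus Lemma 3.2 applies with $M=3K$.

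For $1\le r\le J+1$, define the lags and scales

$$l_r=NP^{-6r},\qquad s_r=\rho\sqrt{l_r}=\tau P^{-3r}.$$

Note that $l_{J+1}=1$ and $s_{J+1}=\rho$. Let $\mathcal G$ be the event that $\|c_i\|\le1$ for all $i\le3N$ and

$$\|z^k-z^{k-l_r}\|+\|c_k-c_{k-l_r}\|\le\Lambda^{13}s_r\qquad(1\le r\le J+1).\tag{3.3}$$

We have $J+1\le\Lambda$. Doob's inequality, Markov's inequality and (3.2) therefore give

$$\Pr(\mathcal G^c)\le12n\tau^2+(J+1)\frac{24K\Lambda^8+\sqrt n}{\Lambda^{13}}\le\Lambda^{-2}.\tag{3.4}$$

For an $\omega$-stationary triple, measure the distance of $j\in T$ from degeneracy by

$$\gamma_j=\max\{|\lambda_j|,|h_j(z)|,|h_{\hat j}(z)|\}.$$

Primes will denote quantities at time $k$. Put

$$D_r=\{j\in T:\gamma'_j\le Ps_r\}.$$

**Lemma 3.3.** *Let $1\le r\le J+1$ and $s=s_r$. On $\mathcal G$, let $(z,A,\lambda)$ be the triple at time $k-l_r$, and put $D=\{j\in T:\gamma_j\le Ps/2\}$. Then $\lambda'-\lambda=O_*(s)$ and*

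$$c_k-c_{k-l_r}=\nabla h(z)(\lambda'-\lambda)-W(z,\lambda)(z'-z)+O_*(s^2),\tag{3.5}$$

$$h(z')=h(z)+\nabla h(z)^T(z'-z)+O_*(s^2).\tag{3.6}$$

*Moreover, $A$ and $A'$ agree outside $D$, and $D\subset D_r$. If $r\le J$, then also $D_{r+1}\subset D$.*

**Proof.** By (3.3), $A\cup A'\subset I(z)$. Subtracting the two residuals in (b) gives $\nabla h(z)(\lambda'-\lambda)=O_*(s)$. By H 2.2, $\lambda'-\lambda=O_*(s)$. Taylor's formula and $\omega\le s^2$ now give (3.5) and (3.6).

Each $h_j$ and each $\lambda_j$ changes by at most $Ps/4$ between the two times. This proves the two inclusions. Finally, let $j\in T\setminus D$. There are three cases.

- If $|\lambda_j|>Ps/2$, both multipliers are nonzero, so $j\in A\cap A'$.
- If $|h_j(z)|>Ps/2$, then $j$ lies in neither set.
- If $\hat j\ne j$ and $|h_{\hat j}(z)|>Ps/2$, then $\hat j$ lies in neither set, so $j\in A\cap A'$ by (a).

Both sets contain $E$, so they agree outside $D$. ∎

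**Lemma 3.4.** *For $1\le r\le J$,*

$$\Pr\big(\mathcal G\text{ holds and }|D_{r+1}|>|D_r|/\kappa\big)\le3^\kappa/P.$$

**Proof.** Condition on $k$ and on the walk up to time $k-l_r$. We may assume $\|c_{k-l_r}\|\le1$. Then $z,A,\lambda,D$ of Lemma 3.3 are fixed, and $c_k-c_{k-l_r}\sim N(0,s^2I)$ with $s=s_r$.

Call $(U,U_0)$ admissible if $U_0\subset U$ and both sets agree with $A$ outside $D$. There are $3^{|D|}$ admissible choices. For each of them, define the affine space

$$\mathcal S(U,U_0)=\{\nabla h(z)(\mu-\lambda)-W(z,\lambda)d:\ h_U(z)+\nabla h_U(z)^Td=0,\ \operatorname{supp}\mu\subset U_0\}.$$

Since $U\subset A\cup D\subset I(z)$, the equations for $d$ are independent. Hence $\mathcal S(U,U_0)$ has dimension at most $n-|U|+|U_0|$, that is, codimension at least $|U\setminus U_0|$.

Suppose that the event in the lemma occurs. By Lemma 3.3, the sets

$$U=A'\cup D_{r+1},\qquad U_0=A'\setminus D_{r+1}$$

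are admissible, and

$$|U\setminus U_0|=|D_{r+1}|\ge t:=\lfloor|D|/\kappa\rfloor+1.$$

We have $Ps_{r+1}=s/P^2$ and $\omega\le s^2\le s/P^2$. Hence $h_U(z')=O_*(s/P^2)$. By (3.6) and H 2.2, the vector $z'-z$ is within $O_*(s/P^2)$ of a solution $d$ of the equations above. Similarly, $\lambda'$ is within $O_*(s/P^2)$ of a vector supported on $U_0$. Thus (3.5) gives

$$\operatorname{dist}\big(c_k-c_{k-l_r},\mathcal S(U,U_0)\big)\le s/P.$$

For a fixed affine space of codimension at least $t$, this inequality confines $t$ independent $N(0,s^2)$ variables to intervals of length $2s/P$. Its probability is therefore at most $P^{-t}$. Summing over the admissible choices gives at most

$$3^{|D|}P^{-t}\le(3^\kappa/P)^t\le3^\kappa/P,$$

because $3^\kappa\le3\Lambda^2\le P$. ∎

**Theorem 3.1.** *Suppose that H 2.1–H 2.3 hold. With probability at least $1-\eta$, Step 2 of Algorithm A ends after $\Lambda^{O(J+1)}$ iterations with a triple $(z^k,A,\lambda)$ that is $\omega$-stationary for $c$ and satisfies*

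$$h_j(z^k)>P\rho\quad(j\notin A),\qquad\lambda_j>P\rho\quad(j\in T;\ j,\hat j\in A),\tag{3.7}$$

$$w^TW(z^k,\lambda)w\ge\frac{\|w\|^2}{2P}\quad\text{whenever }\nabla h_A(z^k)^Tw=0.\tag{3.8}$$

**Proof.** We first prove the assertion for the reference walk, with $c_k$ in place of $c$ and with $\|c_0\|\le1/2$ fixed. On $\mathcal G$ no call of Procedure D is omitted. By Lemma 2.1, the number of iterations is $O_*(N\omega^{-8})=\Lambda^{O(J+1)}$.

*The margins.* By Lemma 3.4, on $\mathcal G$ and outside an event of probability at most $J3^\kappa/P\le\Lambda^{-2}$, we have

$$|D_{J+1}|\le p/\kappa^J<1.$$

Thus $\gamma'_j>P\rho$ for all $j\in T$. If $j\notin A'$, then $\lambda'_j=0$, and either $\hat j=j$ or $\hat j\in A'$. Hence $h_j(z')>P\rho$. If $j,\hat j\in A'$, then $|\lambda'_j|>P\rho$, and (c) forces $\lambda'_j>P\rho$. This proves (3.7).

*The curvature.* Let $(z,A,\lambda)$ now be the triple at time $k-1$. Lemma 3.3 with $r=J+1$ gives $A=A'$. If the null space of $\nabla h_A(z)^T$ is zero, then $|A|=n$ and (3.8) is trivial. Otherwise, let $\theta$ be the least eigenvalue of the form $W(z,\lambda)$ on this space, with unit eigenvector $w$. Both are determined before $\xi_k$ is used, and $\theta\ge-\omega$.

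By (3.6) and H 2.2, the vector $z'-z$ is within $O_*(\rho^2)$ of this null space. Multiplying (3.5) by $w^T$ gives

$$|\rho\,w^T\xi_k|\lesssim|\theta|\rho+\rho^2.$$

If $\theta\le1/P$, it follows that $|w^T\xi_k|\lesssim1/P$. Since $w^T\xi_k$ is conditionally standard Gaussian, this has probability at most $\Lambda^{-2}$.

Suppose then that $\theta>1/P$. The matrices $W$ at times $k-1$ and $k$ differ by $O_*(\rho)$. By H 2.2, each unit vector of the null space at time $k$ is within $O_*(\rho)$ of the null space at time $k-1$. Since $\rho\le P^{-3}$, we obtain (3.8).

*Return to the algorithm.* The property just proved is determined by $(k,c_0,\dots,c_k)$. Lemma 3.1 transfers it to Algorithm A, where $c_k=c$, at a cost of at most $\Lambda^{-2}$ in probability. Including (3.4) and the event $\|c_0\|>1/2$, the probability of failure is at most $\eta/2+4\Lambda^{-2}\le\eta$. ∎

## 4. Quadratic Convergence

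We use the Newton–Kantorovich theorem [11] in the following form. Suppose that $\|\Phi'(\zeta_0)^{-1}\|\le a$ and that $\Phi'$ is $L$-Lipschitz on the unit ball about $\zeta_0$. Put $R_0=2a\|\Phi(\zeta_0)\|$. If $R_0<1$ and $aLR_0\le1$, then the Newton iterates stay within $R_0$ of $\zeta_0$ and converge to a zero of $\Phi$.

**Theorem 4.1.** *Suppose that H 2.1–H 2.3 hold. With probability at least $1-\eta$ over $c$ and the choices of the algorithm, the following statements hold.*

(i) *Step 3 of Algorithm A begins after at most $\Lambda^{O(1+\log(p+1)/\log\log\Lambda)}$ iterations.*

(ii) *Its iterates $\zeta_i$ converge Q-quadratically to a zero $\zeta^*=(z^*,\lambda_A^*)$ of (2.4), and $\|\zeta_i-\zeta^*\|\le2^{-2^i}$.*

(iii) *The point $z^*$ is a strict local minimizer of (2.1).*

*In particular, (1.2) holds for every $\varepsilon\in(0,1/2)$. The bound in (i) is polynomial in $\Lambda$ if $p$ is at most a fixed power of $\log\Lambda$.*

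**Proof.** Work on the event of Theorem 3.1. Statement (i) follows from $J\le1+\log(p+1)/\log\kappa$.

At $\zeta_0=(z^k,\lambda_A)$ we have $\Phi(\zeta_0)=O_*(\omega)$ and

$$\Phi'(\zeta_0)=\begin{pmatrix}W&-\nabla h_A\\\nabla h_A^T&0\end{pmatrix}.$$

In a linear system with this matrix, H 2.2 bounds the normal part of the primal solution. Then (3.8) bounds the tangential part, and H 2.2 bounds the multiplier part. This gives $a\lesssim P$. By H 2.1, $L\lesssim1$.

Hence $R_0\lesssim P\rho^2$, so $R_0\le\rho$ and $aLR_0\le1/2$. The Newton iterates therefore converge to a zero $\zeta^*$ within distance $\rho$ of $\zeta_0$. On the ball of radius $R_0$, the inverse Jacobian has norm at most $2a$. Consequently

$$\|\zeta_{i+1}-\zeta^*\|\le aL\|\zeta_i-\zeta^*\|^2\le P^2\|\zeta_i-\zeta^*\|^2.$$

Since $P^2\rho\le1/2$, statement (ii) follows.

We have $h_A(z^*)=0$, and (3.7) gives $h_j(z^*)>0$ for $j\notin A$. By (a), $z^*$ is feasible. Let $A_0=\{j\in T:j,\hat j\in A\}$. By (3.7), $\lambda_j^*>0$ for $j\in A_0$. Every feasible point of (2.1) near $z^*$ satisfies

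$$h_j(z)=0\quad(j\in A\setminus A_0),\qquad h_j(z)\ge0\quad(j\in A_0).\tag{4.1}$$

For the constraints (4.1), $z^*$ is a KKT point with positive inequality multipliers. By (3.8) and $\|\zeta^*-\zeta_0\|\le\rho$, the Hessian of the Lagrangian is positive definite on the null space of $\nabla h_A(z^*)^T$. The classical second order sufficient condition shows that $z^*$ is a strict local minimizer under (4.1). This proves (iii). ∎

The minimizer found may have pairs in which both members vanish, so it need not satisfy the nondegeneracy condition of [15].

## 5. Finite Convergence

When the iterates are integer vectors, Lemma 3.2 with lag one already gives a polynomial bound. This section uses only H 2.3.

Let $Z\subset\mathbb Z^n$ be finite, and let $\psi_c(z)=\psi_0(z)+c^Tz$ with $\psi_0$ arbitrary. An *improvement rule* is a measurable map $\mathcal D(z,c)\in Z$ that either returns $z$ or strictly decreases $\psi_c$. For instance, it may return a better neighbour whenever one exists. Its fixed points are then the local minima.

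**Theorem 5.1.** *Suppose that H 2.3 holds, that $z^0\in Z$ is given, and that $\|z\|\le M$ and $|\psi_0(z)|\le M$ on $Z$, where $M\ge1$. Run Steps 1 and 2 of Algorithm A, with one call of $\mathcal D$ in place of Procedure D and with*

$$\tau=\frac{\sigma\eta}{4\sqrt{2n}},\qquad N=\left\lceil\left(\frac{96M}{\tau\eta}\right)^2\right\rceil,\qquad\rho=\frac\tau{\sqrt N}.$$

*This takes $O(nM^2\sigma^{-2}\eta^{-4})$ calls. With probability at least $1-\eta$, it ends with $\mathcal D(z^k,c)=z^k$.*

**Proof.** In the reference walk with $\|c_0\|\le1/2$, Lemma 3.2 applies with $3M$ in place of $M$. Distinct points of $Z$ are at distance at least one, so

$$\Pr(z^k\ne z^{k-1})\le\frac{24M}{\tau\sqrt N}\le\frac\eta4.$$

If the last call makes a strict improvement, then $z^k$ is better for $c_k$ than every earlier point. Hence $z^k=z^{k-1}$ implies $\mathcal D(z^k,c_k)=z^k$. Lemma 3.1 adds at most $\eta/4$ to the probability of failure, and the event $\|c_0\|>1/2$ adds at most $\eta/2$. ∎

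For example, let $Z$ be the set of cut vectors of any graph, with edge weights in $[-1,1]$ perturbed as in H 2.3. Theorem 5.1 finds a locally maximal cut in polynomially many steps. For the FLIP heuristic, polynomial bounds on complete graphs are proved in [1], and quasi-polynomial bounds on general graphs in [3, 5]. Theorem 5.1 concerns a different algorithm and gives no bound for FLIP.

We now apply the theorem to the MPEC

$$\min g(x)+b^Ty\quad\text{s.t.}\quad x\in X,\quad0\le y\perp y-Gx-q\ge0.\tag{5.1}$$

Here $X$ is nonempty, compact and convex, $g$ is continuous and convex, and $b$ is an integer vector. Let $S=\{i:b_i<0\}$, and let $G_i$ be the rows of $G$. Suppose that $q$ arises from a fixed vector $\bar q$ by adding $c\in R^S$ to the components in $S$.

**Corollary 5.1.** *Suppose that $c$ satisfies H 2.3, that $M\ge\max\{1,\|b\|\}$, and that*

$$|g(x)|+\sum_i|b_i|\,|G_ix+\bar q_i|\le M\qquad(x\in X).$$

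*Then, with probability at least $1-\eta$, an exact local minimizer of (5.1) is obtained by solving $O(mM^2\sigma^{-2}\eta^{-4})$ convex programs exactly.*

**Proof.** The constraints give $y=(Gx+q)_+$. If $S$ is empty, the reduced problem is convex. Otherwise, put $Z=\prod_{i\in S}\{0,b_i\}$ and

$$\Theta_z(x)=g(x)+\sum_{i\notin S}b_i(G_ix+q_i)_++\sum_{i\in S}z_i(G_ix+q_i).$$

Each $\Theta_z$ is convex, and the reduced objective of (5.1) is $\min_{z\in Z}\Theta_z(x)$. The perturbation enters $\Theta_z$ only through the constant $c^Tz$. Hence a minimizer $x(z)$ of $\Theta_z$ over $X$ can be selected independently of $c$, and $\psi_c(z)=\Theta_z(x(z))$ satisfies the hypotheses of Theorem 5.1.

Let $\mathcal D$ replace $z_i$ by $b_i$ if $G_ix(z)+q_i>0$ and by $0$ if $G_ix(z)+q_i<0$, leaving $z_i$ unchanged in case of equality. Any change lowers the value at $x(z)$. So $\mathcal D$ is an improvement rule, and each call requires at most one new convex program.

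Since $Z$ is finite and $c$ has a density, almost surely $G_ix(z)+q_i\ne0$ for all $z\in Z$ and $i\in S$. At a fixed point $z$, the reduced objective therefore equals $\Theta_z$ near $x(z)$. Thus $(x(z),(Gx(z)+q)_+)$ is a local minimizer of (5.1). ∎

All these results concern the perturbed problem, and the exponents in (2.2) are far from practical. We have not proved a polynomial bound for (2.1) with arbitrary $p$. Nor have we removed the independence assumption outside the class (5.1).

## References

[1] O. Angel, S. Bubeck, Y. Peres and F. Wei, Local max-cut in smoothed polynomial time, Proceedings of STOC 2017.

[2] E. G. Birgin and J. M. Martínez, Augmented Lagrangian methods with telescopic subproblems for MPCCs and cardinality constraints with general constraints: constraint-preserving swaps and B-stationarity, arXiv:2611.08404, 2026.

[3] X. Chen, C. Guo, E. V. Vlatakis-Gkaragkounis, M. Yannakakis and X. Zhang, Smoothed complexity of local Max-Cut and binary Max-CSP, Proceedings of STOC 2020.

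[4] L. Devroye, G. Lugosi and G. Neu, Prediction by random-walk perturbation, Proceedings of COLT 2013.

[5] M. Etscheid and H. Röglin, Smoothed analysis of local search for the maximum-cut problem, ACM Transactions on Algorithms 13 (2017).

[6] J. Fearnley, P. W. Goldberg, A. Hollender and R. Savani, The complexity of computing KKT solutions of quadratic programs, Proceedings of STOC 2024; arXiv:2311.13738.

[7] F. Harder, P. Mehlitz and G. Wachsmuth, Reformulation of the M-stationarity conditions as a system of discontinuous equations and its solution by a semismooth Newton method, SIAM Journal on Optimization 31 (2021); arXiv:2002.10124.

[8] A. F. Izmailov and M. V. Solodov, An active-set Newton method for mathematical programs with complementarity constraints, SIAM Journal on Optimization 19 (2008), 1003-1027.

[9] H. Th. Jongen, J.-J. Rückmann and V. Shikhman, MPCC: critical point theory, SIAM Journal on Optimization 20 (2009), 473-484.

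[10] A. Nurkanović and S. Leyffer, A globally convergent method for computing B-stationary points of mathematical programs with equilibrium constraints, arXiv:2501.13835.

[11] J. M. Ortega and W. C. Rheinboldt, Iterative Solution of Nonlinear Equations in Several Variables, Academic Press, 1970.

[12] S. Scholtes and M. Stöhr, How stringent is the linear independence assumption for mathematical programs with complementarity constraints?, Mathematics of Operations Research 26 (2001), 851-863.

[13] D. A. Spielman and S.-H. Teng, Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time, Journal of the ACM 51 (2004), 385-463.

[14] Y. Ye, On the complexity of approximating a KKT point of quadratic programming, Mathematical Programming 80 (1998), 195-211.

[15] Z. Zhu, M. Fang and C. Zhang, A project variable metric algorithm for mathematical programs with equilibrium constraints, Journal of Mathematical Sciences: Advances and Applications 1(3) (2008), 521-532.
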